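# Neural Networks and the Continuous Piecewise Linear Expansions of Łukasiewicz Logic

Claude

*Autonomous unpublished manuscript*

*Abstract*—We classify, up to interdefinability of connectives, all the logics obtained by adding continuous piecewise linear connectives to Łukasiewicz logic. The connectives may have any arity and any real coefficients. Such a logic is determined by the finite chains of truth values that it preserves, together with a ring of slopes and a module of biases for each of these chains and for $[0,1]$. We say exactly which data occur, and so obtain a McNaughton theorem for each of these logics. When the coefficients are rational, each of them is the logic of a class of multilayer perceptrons with integer weights, finitely many connectives can be replaced by a single unary one, and definability from finitely many connectives is decidable. For real coefficients we determine which of the logics have Craig interpolation, which have deductive interpolation and, when the connectives are finitely many, which have a finite basis of identities.

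## I. INTRODUCTION

A neural network is assembled from a few kinds of units, as a formula is assembled from a few connectives. Changing the activation function, restricting the weights or adding a pooling unit changes the class of functions that can be computed. When this class consists of the truth tables of a logic, networks can be read, combined and rewritten as formulas. It is then natural to ask which logic belongs to a given choice of units.

Castro and Trillas [6] related networks activated by the truncated identity to Łukasiewicz propositions. Amato, Di Nola and Gerla [2] identified the logic of these networks, for rational weights, as Rational Łukasiewicz logic. Results of this kind rest on a description of truth tables by the coefficients of their linear pieces. The coefficients are integer for Łukasiewicz logic [13], [14], rational when divisions are added [3], [10], and real when real scalars are added [8]. The same three cases underlie the recent calculus of network equivalences in [18].

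Each of these theorems concerns one choice of connectives. In [4] it is shown that Rational Łukasiewicz logic is the largest expansion of Łukasiewicz logic by implicitly defined connectives that has a complete semantics in $[0,1]$. In [5] the algebraic expansions of two related logics, those of abelian $\ell$-groups and of perfect MV-algebras, are classified. To our knowledge, however, there is no description of the logics between Łukasiewicz logic and its rational or real version, of the kind that Post [17] gave for two truth values.

In this work we give that description for arbitrary sets of continuous piecewise linear connectives added to those of Łukasiewicz logic. The known cases suggest that only the ring of slopes and the module of biases should matter. This is false: a logic also retains a separate ring and module near each finite chain that it preserves. We prove that there is no other obstruction to definability (Theorem III.4), and we list the possible systems of invariants (Theorem III.5). Finite chains and their infinitesimal neighbourhoods also govern Komori's classification [12], in which axioms are added instead of connectives.

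Section IV extends the correspondence of [2] to every logic between Łukasiewicz logic and Rational Łukasiewicz logic. For these logics it also gives a decision procedure for definability from finitely many connectives, and a criterion of functional completeness. Section V treats interpolation and finite axiomatizability.

## II. A SHORT ACCOUNT OF EXPANSIONS OF ŁUKASIEWICZ LOGIC

The Łukasiewicz connectives are $x\oplus y=\min(1,x+y)$ and $\neg x=1-x$. We write $\wedge,\vee$ for minimum and maximum, and $\psi(x)=0\vee(x\wedge1)$ for the truncated identity. Neighbourhoods of points are taken in the cube $[0,1]^n$, and $\mathbf e_i$ is the $i$th unit vector.

*Definition II.1:* A *cell* of $f:[0,1]^n\to\mathbb R$ is an $n$-dimensional closed convex polytope $Q\subseteq[0,1]^n$ on which $f$ coincides with an affine function $\ell(x)=m\cdot x+c$. For $p\in Q$ we call $\ell$ a *piece of $f$ at $p$*. The numbers $m_i$ are its *slopes* and $c$ is its *bias*. The function $f$ is *piecewise linear* if finitely many cells cover the cube.

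Piecewise linear functions are thus continuous. Any finite cover by cells exhibits all the pieces at every point. We denote by $\mathrm{PL}$ the set of piecewise linear functions $[0,1]^n\to[0,1]$, $n\ge1$. Those with rational pieces form the set $\mathrm{PL}_{\mathbb Q}$ of truth tables of Rational Łukasiewicz logic.

We shall use the *max–min representation* [1], [16]: a piecewise linear function on a box is obtained from its pieces by $\wedge$ and $\vee$. In particular, near a point $p$ it is so obtained from its pieces at $p$.

*Definition II.2:* An *expansion* is a set $C\subseteq\mathrm{PL}$ that contains the projections, $\oplus$ and $\neg$, and is closed under composition. It is *rational* if $C\subseteq\mathrm{PL}_{\mathbb Q}$. The least expansion containing $F\subseteq\mathrm{PL}$ is denoted by $\langle F\rangle$.

Hence $\langle F\rangle$ is the set of truth tables of formulas in $\oplus,\neg$ and $F$. Given an expansion $C$, let $C_n$ be its $n$-ary part. Let $G_n$ be the additive group of real functions generated by $C_n$. The next lemma is standard; compare [7], [14].

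*Lemma II.3:* If $g\in G_n$ then $\psi(g)\in C_n$. Moreover $G_n$ is closed under $\wedge$ and $\vee$.

*Proof:* For $h\in C_n$ and any real function $g$ we have
$$\psi(g+h)=\neg\big(\neg(\psi(g)\oplus h)\oplus\neg\psi(g+1)\big),$$
as is seen from the cases $g\le-1$, $-1\le g\le0$ and $g\ge0$. Since $-h=\neg h-1$, every member of $G_n$ is an integer plus a sum of members of $C_n$. The first claim follows by induction on the number of summands. For the second, $g\vee0$ is the finite sum $\sum_{j\ge0}\psi(g-j)$. ■

Let $U$ be a neighbourhood of $p$. A *bump* for $(p,U)$ is a function $\beta\in\langle\emptyset\rangle$ that equals $1$ near $p$ and has its closed support in $U$. For a large integer $N$ and $a_i=\lfloor Np_i\rfloor$, one is given by
$$\beta(x)=\bigwedge_i\psi(Nx_i-a_i+2)\wedge\psi(a_i+3-Nx_i).$$

*Lemma II.4:* If $f:[0,1]^n\to[0,1]$ agrees near every point with some member of $G_n$, then $f\in C$.

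*Proof:* Let $f=g_p\in G_n$ on a neighbourhood $U_p$ of $p$, and let $\beta_p$ be a bump for $(p,U_p)$. By compactness, finitely many of the sets $\{\beta_p=1\}$ cover the cube. For these points, $f=\bigvee_p(\psi(g_p)\wedge\beta_p)$. ■

We now introduce the invariants. For a positive integer $d$ put $T_d=\frac1d\mathbb Z$, and put $T_\infty=\mathbb R$. These are all the closed subgroups of $\mathbb R$ that contain $1$. Let $L_d=T_d\cap[0,1]$. We agree that every $d$ divides $\infty$, so that $L_d\subseteq L_e$ means $d\mid e$, and $L_d\cap L_e=L_{\gcd(d,e)}$. A function $f$ *preserves* $L_d$ if $f(L_d^n)\subseteq L_d$. All rings contain $1$.

*Definition II.5:* The *profile* of $F\subseteq\mathrm{PL}$ consists of:

- the set $D$ of those $d\in\{1,2,\dots,\infty\}$ such that every member of $F$ preserves $L_d$;
- for $d\in D$, the ring $R_d$ generated by the slopes of the pieces of members of $F$ at points with coordinates in $L_d$;
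- for $d\in D$, the $R_d$-module $A_d$ generated by $1$ and the biases of the same pieces.

The set $D$ contains $\infty$ and is closed under gcd. Hence for each point $p$ there is a least $d\in D$, with respect to divisibility, such that $p\in L_d^n$. We denote it by $d(p)$.

A *coefficient pair* $(R,A)$ is a subring $R\subseteq\mathbb R$ together with an $R$-module $A$ such that $R\subseteq A\subseteq\mathbb R$. Let $K(d,R,A)$ be the set of those $f\in\mathrm{PL}$ that preserve $L_d$ and whose pieces at points of $L_d^n$ have slopes in $R$ and bias in $A$.

*Lemma II.6:* Each $K(d,R,A)$ is an expansion. Consequently $F$ and $\langle F\rangle$ have the same profile.

*Proof:* Only closure under composition needs an argument. Let $u,g_1,\dots,g_l\in K(d,R,A)$ and $g=(g_1,\dots,g_l)$. Clearly $u(g)$ preserves $L_d$.

Cover the cube by finitely many $n$-dimensional polytopes $Q$ such that $g$ is affine on $Q$ and $g(Q)$ lies in one cell of $u$. Let $p\in Q\cap L_d^n$. On $Q$, the function $u(g)$ is a piece of $u$ at $g(p)\in L_d^l$ composed with pieces of the $g_i$ at $p$. So its slopes are in $R$ and its bias is in $A$. ■

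*Lemma II.7:* Let $d$ be finite and let $f$ preserve $L_d$. Suppose that a cell of $f$ contains an axis-parallel cube of side $2/d$. Then the corresponding piece is a piece at a point of $L_d^n$, its slopes are integers, and its bias is in $T_d$.

*Proof:* The cell contains points $p,\ p+\mathbf e_1/d,\dots,p+\mathbf e_n/d$ of $L_d^n$, and the values of $f$ at these points are in $T_d$. ■

## III. EXPANSIONS ARE CLASSIFIED BY THEIR PROFILES

We first determine which affine functions can be defined near one point. Then we pass to the whole cube, and finally we find all the profiles that occur.

### A. The local case

Fix $C=\langle F\rangle$ and $p\in[0,1]^n$, and let $d=d(p)$. Call an affine function $\lambda$ *admissible at $p$* if its slopes are in $R_d$, its bias is in $A_d$, and $\lambda(p)\in T_d$.

Let $H$ be the group of germs at $p$ of members of $G_n$. It contains $1$ and the coordinates, and it is closed under $\wedge,\vee$. By Lemma II.3, if $u\in C_l$ and $g\in H^l$ maps a neighbourhood of $p$ into $[0,1]^l$, then $u(g)\in H$.

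*Lemma III.1:* The group $V=\{h(p):h\in H\}$ equals $T_d$ if $d$ is finite, and is dense in $\mathbb R$ if $d=\infty$.

*Proof:* The closure of $V$ is some $T_e$, and $e\mid d$ because $C$ preserves $L_d$. The set $V\cap[0,1]=\{g(p):g\in C_n\}$ is preserved by $C$. By continuity so is its closure $L_e$. Thus $e\in D$ and $p\in L_e^n$, whence $e=d$. ■

*Lemma III.2:* If $d=\infty$, every affine function admissible at $p$ belongs to $H$.

*Proof:* Let $m\cdot y+c$ be the piece of an $l$-ary $u\in F$ on a cell $Q$. By density there is $g\in H^l$ with $g(p)$ in the interior of $Q$. So there is $\eta>0$ such that, whenever $h\in H$ and $|h(p)|<\eta$,
$$m_ih=u(g+h\mathbf e_i)-u(g)\in H .$$
These germs $h$ generate $H$. Indeed, choose $s\in H$ with $0<s(p)<\eta$; any germ differs from one of them by an integer multiple of $s$.

Therefore $H$ is an $R_\infty$-module. It then contains $c=u(g)-m\cdot g$, and so it contains $A_\infty$. Since it also contains the coordinates, the claim follows. ■

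When $d$ is finite, the values available at $p$ may lie only on the boundary of a cell. We shall push the arguments of a connective into the cell by a quantity that vanishes at $p$, and then cancel the effect of the push.

*Lemma III.3:* If $d$ is finite, every affine function admissible at $p$ belongs to $H$.

*Proof:* Let $H^0=\{h\in H:h(p)=0\}$. Choose $t\in H$ with $t(p)=1/d$, and put
$$\rho=\sum_i|dx_i-dp_i|\in H^0 .$$
Let $\ell(y)=m\cdot y+c$ be a piece of $u\in F$ at $q\in L_d^l$, with cell $Q\ni q$. Since $q$ is rational, there are $w\in\mathbb Z^l$ and $\varepsilon,\delta>0$ such that $Q$ contains the ball of radius $\delta$ about $q+\varepsilon w$. By convexity, $Q$ contains $q+sw+z$ whenever $0\le s\le\varepsilon$ and $\|z\|\le\delta s/\varepsilon$.

Let $g\in H^l$ satisfy $g(p)=q$. As $g$ is Lipschitz, $\|g-q\|$ is bounded near $p$ by a constant times $\rho$. For every sufficiently large integer $N$, the map $g+N\rho w$ therefore sends a neighbourhood of $p$ into $Q$. Hence
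$$\ell(g+N\rho w)=u(g+N\rho w)\in H. \tag{1}$$

Now take $g=(dq_1t,\dots,dq_lt)$, and let $h\in H^0$. Apply (1) to $g+h\mathbf e_i$ and to $g$, with the same $N$, and subtract. This gives $m_ih\in H^0$. Since the piece was arbitrary, $H^0$ is an $R_d$-module.

In particular $N(m\cdot w)\rho\in H^0$, and so (1) yields $\ell(g)\in H$. But
$$\ell(g)=d\,u(q)\,t+c(1-dt),$$
and $d\,u(q)$ is an integer. Thus $c(1-dt)\in H^0$. Since also $1-dt\in H^0$, we get $a(1-dt)\in H^0$ for every $a\in A_d$.

Finally, let $\lambda(x)=\sum_ir_ix_i+a$ be admissible at $p$. Then
$$\lambda=\sum_ir_i(x_i-dp_it)+a(1-dt)+d\lambda(p)\,t .$$
Each $x_i-dp_it$ is in $H^0$, and $d\lambda(p)$ is an integer. So every term belongs to $H$. ■

### B. The global case

We can now describe the truth tables of every expansion.

*Theorem III.4:* For every $F\subseteq\mathrm{PL}$, with profile $(D,(R_d,A_d)_{d\in D})$,
$$\langle F\rangle=\bigcap_{d\in D}K(d,R_d,A_d). \tag{2}$$
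In other words, $f\in\mathrm{PL}$ is definable from $\oplus,\neg$ and $F$ if and only if, for each $d\in D$, it preserves $L_d$ and its pieces at points of $L_d^n$ have slopes in $R_d$ and bias in $A_d$.

*Proof:* The inclusion from left to right is Lemma II.6. Let $f$ belong to the right side, and let $p$ be any point. The condition for $d(p)$ says that all the pieces of $f$ at $p$ are admissible at $p$. By Lemmas III.2 and III.3 they belong to $H$. By the max–min representation, so does the germ of $f$. Lemma II.4 gives $f\in\langle F\rangle$. ■

It follows that, for expansions $C$ and $C'$,
$$C\subseteq C'\iff D'\subseteq D,\ \text{ and }\ R_d\subseteq R'_d,\ A_d\subseteq A'_d\ \text{ for all }d\in D'. \tag{3}$$

### C. The possible profiles

*Theorem III.5:* Taking the profile is a bijection from the set of expansions onto the set of systems $(D,(R_d,A_d)_{d\in D})$ of the following kind. The set $D\subseteq\{1,2,\dots,\infty\}$ contains $\infty$ and is closed under gcd, each $(R_d,A_d)$ is a coefficient pair, and:

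- (P1) If $d,e\in D$ and $d\mid e$, then $R_d\subseteq R_e$ and $A_d\subseteq A_e$.
- (P2) If $d\in D$ is finite, then $dA_d\subseteq R_d$.
- (P3) If $e\notin D$ and $d$ is the least multiple of $e$ in $D$, then $(\frac1eR_d+A_d)\cap T_d\ne T_e$.
- (P4) If $D$ is infinite, then $R_\infty=\mathbb Z$, and each element of $A_\infty$ lies in $A_d$ for all but finitely many $d\in D$.

The inverse map is given by (2). Moreover, every expansion is generated by its members in at most two variables.

*Proof:* Injectivity follows from Theorem III.4.

Let us check that a profile has the stated properties. (P1) is immediate. For (P2), the bias of a piece of $f$ at $p\in L_d^n$ is $f(p)-m\cdot p\in\frac1dR_d$. For (P3), some $f$ in the expansion has $f(p)\notin T_e$ at a point $p\in L_e^n$, and this value lies in $(\frac1eR_d+A_d)\cap T_d$. For (P4), apply Lemma II.7 to each piece and to all sufficiently large finite $d\in D$.

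Conversely, let a system be given, and let $C$ be the intersection in (2). It is an expansion by Lemma II.6. Define $d(p)$ and admissibility from the system.

*Claim: if $\lambda$ is admissible at $p$, then $\psi(\lambda)\wedge\beta\in C$ for every bump $\beta$ at $p$ with sufficiently small support.*

Let $E$ be the set of $e\in D$ with $\psi(\lambda)\notin K(e,R_e,A_e)$. By (P1), $\infty\notin E$. The set $E$ is finite. Indeed, if $D$ is infinite, then by (P4) and (P2) the slopes of $\lambda$ are integers, and its bias lies in $A_e\subseteq T_e$ for all but finitely many $e$.

Take the support of $\beta$ so small that it contains no point of $\bigcup_{e\in E}L_e^n$ other than $p$, and let $f=\psi(\lambda)\wedge\beta$. For $e\in D\setminus E$, Lemma II.6 gives $f\in K(e,R_e,A_e)$. For $e\in E$, the function $f$ vanishes near every point of $L_e^n$ other than $p$. If $p\in L_e^n$, then $d(p)\mid e$, the value $f(p)$ is in $L_e$, and the pieces of $f$ at $p$ are among $0,1,\lambda$. By (P1) we again have $f\in K(e,R_e,A_e)$. This proves the Claim.

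We apply it in three ways.

(a) Let $e\notin D$, and let $d$ be as in (P3). There are $r\in R_d$ and $a\in A_d$ with $r/e+a\in T_d\setminus T_e$. Adding an integer to $a$, we may suppose that this number is in $(0,1)$. Then $p=1/e$ and $\lambda=rx+a$ give a unary member of $C$ that does not preserve $L_e$.

(b) Let $d\in D$ and $0<r\in R_d$. Let $\xi=1/d$ if $d$ is finite, and let $\xi\in(0,1)$ be irrational otherwise. Then $p=(\xi,0)$ and $\lambda(x,y)=ry$ give a binary member of $C$ having the piece $\lambda$ at $p$.

(c) Let $d\in D$ and $0<a\in A_d$. If $d$ is finite, then $\lambda=a(1-dx)$ is admissible at $1/d$ by (P2). It is the piece of the resulting unary function to the left of $1/d$. If $d=\infty$, use the constant $a-\lfloor a\rfloor$ at an irrational point.

By construction $C$ preserves $L_d$ for $d\in D$, and its rings and modules are contained in the given ones. By (a) it preserves no other chain. By (b) and (c), its rings and modules are exactly the given ones. The same holds for the set of its members in at most two variables, so this set generates $C$ by Theorem III.4. ■

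The next corollary shows that the finite chains drop out of the classification exactly for the universal approximators.

*Corollary III.6:* An expansion $C$ approximates uniformly all continuous functions $[0,1]^n\to[0,1]$ if and only if $D=\{\infty\}$. In this case $C$ consists of all members of $\mathrm{PL}$ with slopes in $R_\infty$ and biases in $A_\infty$.

*Proof:* If $C$ preserves a finite chain $L_d$, it cannot approximate the constant $1/(2d)$.

Let $D=\{\infty\}$. The description of $C$ is then (2). The group $A_\infty$ is dense: otherwise $A_\infty=T_e$ for a finite $e$, so $R_\infty=\mathbb Z$, against (P3). Thus $C$ contains a dense set of constants $a$. By uniform continuity, finite maxima of functions $a\wedge\beta$, with $\beta$ a bump, approximate every continuous function. ■

### D. Examples

1. For $F=\emptyset$, Theorem III.4 is McNaughton's theorem. For the divisions $\delta_n(x)=x/n$ we get $D=\{\infty\}$ and the pair $(\mathbb Q,\mathbb Q)$. For real scalars we get $(\mathbb R,\mathbb R)$, and for rational constants $(\mathbb Z,\mathbb Q)$. The pooling unit $(x+y)/2$ gives all members of $\mathrm{PL}$ with dyadic coefficients.

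2. Consider
$$u(x)=\tfrac x2\wedge(1-x),\qquad v(x)=x\wedge\left(\tfrac x2+\tfrac18\right)\wedge(1-x).$$
Both have $D=\{1,\infty\}$. For $u$, note that $u(1/d)=1/(2d)$ when $d\ge2$. For $v$, Lemma II.7 excludes finite $d\ge6$, and the values at $\frac12,\frac13,\frac25$ exclude $2\le d\le5$. Both have $R_\infty=A_\infty=\mathbb Z[\frac12]$. However, $R_1=A_1=\mathbb Z[\frac12]$ for $u$, while $R_1=A_1=\mathbb Z$ for $v$. So $v$ is definable from $u$, but $u$ is not definable from $v$.

3. Let $D=\{1,2,4,\dots,\infty\}$, let all the rings be $\mathbb Z$, and put $A_\infty=\mathbb Z[\frac12]$ and $A_{2^j}=2^{-a_j}\mathbb Z$. Here $(a_j)$ is any nondecreasing unbounded sequence of integers with $0\le a_j\le j$. Conditions (P1)–(P4) hold. Hence there are continuum many expansions already below $\langle\delta_2\rangle$.

4. Two variables are necessary in Theorem III.5. Let
$$f(x,y)=\psi(\sqrt2\,y)\wedge\psi(1-3y)\wedge\psi(6x-1)\wedge\psi(5-6x).$$
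This function equals $\sqrt2\,y$ near $(\frac12,0)$ and vanishes near the other points of $L_2^2$. Thus $1,2\in D$, with $R_1=A_1=\mathbb Z$ and $R_2=A_2=\mathbb Z[\sqrt2]$. A unary $u\in\langle f\rangle$ has integer pieces at $0$ and $1$. A piece $mx+c$ of $u$ at $\frac12$ has $m=2u(\frac12)-2c\in\mathbb Z[2\sqrt2]$. All such $u$ therefore lie in $K(2,\mathbb Z[2\sqrt2],\mathbb Z[\sqrt2])$, while $f$ does not.

## IV. RATIONAL EXPANSIONS ARE LOGICS OF NEURAL NETWORKS

By an *activation* we mean a function $\phi=u\circ\psi:\mathbb R\to[0,1]$, with $u\in\mathrm{PL}$ unary. Let $\Phi$ be a set of activations containing $\psi$. An *integer $\Phi$-perceptron* is a multilayer perceptron with inputs in $[0,1]$ in which every neuron computes $\phi(\sum_iw_iz_i+b)$, with $\phi\in\Phi$ and $w_i,b\in\mathbb Z$.

These perceptrons compute exactly the expansion generated by the functions $u$. One inclusion is Lemma II.3. For the other, each of $\oplus,\neg,u$ is a single neuron, and a neuron $\psi(z)=z$ carries a value to the next layer.

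Example 4 shows that some expansions do not arise from perceptrons in this way. This cannot happen with rational coefficients.

*Theorem IV.1:* Let $C$ be a rational expansion.

- (i) There is a set $\Phi\ni\psi$ of nondecreasing activations such that $C$ is the set of functions computed by integer $\Phi$-perceptrons.
- (ii) If $C=\langle F\rangle$ with $F$ finite, then $C=\langle u\rangle$ for a single unary $u$, and $\Phi$ can be taken finite.

*Proof:* (i) We first show that $C_1$ has the same profile as $C$. In the proof of Theorem III.5 only step (b) uses two variables, so we must recover the rings.

For finite $d$, the slopes supplied by (c) generate a ring containing $\mathbb Z+dA_d\supseteq\mathbb Z+dR_d$. This last set is $R_d$. Indeed, $R_d$ is a localization of $\mathbb Z$, so $R_d/dR_d$ is a localization, and hence a quotient, of the finite ring $\mathbb Z/d\mathbb Z$. For $d=\infty$ and $0\ne r\in R_\infty$, apply the Claim to $rx+b$ at an irrational $\xi$, where $b\in\mathbb Z$ and $0<r\xi+b<1$. Hence $C=\langle C_1\rangle$.

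Now let $u\in C_1$, and let the integer $N$ be a Lipschitz constant for $u$. The functions
$$v_j(x)=\psi(u(x)+Nx-j),\qquad j=0,\dots,N,$$
are nondecreasing and belong to $C$. Since $u=\sum_jv_j-Nx$, they define $u$ by Lemma II.3. We take $\Phi$ to consist of $\psi$ and all the $v_j\circ\psi$.

(ii) Each $R_d$ now has the form $\mathbb Z[1/s_d]$, and each $A_d$ is a cyclic $R_d$-module. Write $A_\infty=aR_\infty$. Choose an irrational $\xi\in(\frac12,1)$ and $b\in\mathbb Z$ such that $\lambda(x)=x/s_\infty+a+b$ satisfies $0<\lambda(\xi)<1$. The Claim gives $u_\infty\in C_1$, supported inside $(\frac12,1)$ and equal to $\lambda$ on an interval. Choose $d_0$ such that this interval has length at least $2/d_0$.

For each $d<d_0$ choose $u_d\in C_1$ supported near $1/d$, as follows. If $d\notin D$, use (a). If $d\in D$, the nonzero ideal $dA_d$ of $R_d$ is generated by a positive integer $j$ coprime to $s_d$. Use (c) with the bias $j/(ds_d)$. The slope $-j/s_d$ of this piece generates the ring $R_d$, and its bias generates the module $A_d$.

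Take all the supports disjoint, and let $u\in C_1$ be the maximum of the chosen functions. The profiles of $u$ and $C$ agree at $\infty$ and at every $d<d_0$.

Suppose that $u$ preserves $L_d$ for a finite $d\ge d_0$. By Lemma II.7, $s_\infty=1$, $a\in T_d$, and $\lambda$ is a piece of $u$ at a point of $L_d$. So $C$ preserves $L_d$, and both $u$ and $C$ have the pair $(R_\infty,A_\infty)$ at $d$. The profiles are therefore equal, and $C=\langle u\rangle$. The last step of (i), applied to $u$ alone, gives a finite $\Phi$. ■

*Corollary IV.2:* Given a finite set $F\subseteq\mathrm{PL}_{\mathbb Q}$ and $f\in\mathrm{PL}_{\mathbb Q}$, by Rational Łukasiewicz formulas, it is decidable whether $f\in\langle F\rangle$.

*Proof:* Compute finite covers by rational cells. Find $d_0$ such that each of these cells contains an axis-parallel cube of side $2/d_0$. For finite $d\in D$ with $d\ge d_0$, Lemma II.7 gives $R_d=R_\infty=\mathbb Z$ and $A_d=A_\infty\subseteq T_d$. The condition at $d$ in (2) then follows from the condition at $\infty$.

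Finitely many conditions remain. Each requires finitely many evaluations, and finitely many membership tests in sets $a\mathbb Z[1/s]$ with $a$ and $s$ computable. ■

We also obtain a completeness criterion in the style of Post. For a prime $\pi$, let $\mathbb Z_{(\pi)}$ be the ring of rationals whose denominator is prime to $\pi$.

*Corollary IV.3:* A set $F\subseteq\mathrm{PL}_{\mathbb Q}$ satisfies $\langle F\rangle=\mathrm{PL}_{\mathbb Q}$ if and only if no finite chain $L_d$ is preserved by all members of $F$, and every prime divides the denominator of some slope occurring in $F$. The maximal expansions properly contained in $\mathrm{PL}_{\mathbb Q}$ are
$$\mathrm{PL}_{\mathbb Q}\cap K(d,\mathbb Q,\mathbb Q)\quad(d\text{ finite}),\qquad K(\infty,\mathbb Z_{(\pi)},\mathbb Q)\quad(\pi\text{ prime}).$$

*Proof:* The two conditions say that $D=\{\infty\}$ and $R_\infty=\mathbb Q$, so the criterion follows from (2). Hence every expansion properly contained in $\mathrm{PL}_{\mathbb Q}$ lies in one of those listed.

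By Theorem III.5, the first kind has $D=\{d,\infty\}$ and both pairs equal to $(\mathbb Q,\mathbb Q)$. The second has $D=\{\infty\}$ and the pair $(\mathbb Z_{(\pi)},\mathbb Q)$. By (3) they are proper and pairwise incomparable. ■

## V. INTERPOLATION AND FINITE BASES CAN BE READ FROM THE PROFILE

We return to real coefficients. Let $k_d$ denote the field of fractions of $R_d$.

### A. Interpolation

Let $x,y,z$ be disjoint nonempty tuples of variables. An expansion $C$ has *Craig interpolation* if, whenever $f,g\in C$ satisfy $f(x,y)\le g(y,z)$, there is $h(y)\in C$ with $f\le h\le g$. It has *deductive interpolation* if, whenever $f,g\in C$ and $f(x,y)=1$ implies $g(y,z)=1$, there is $h(y)\in C$ such that $f=1$ implies $h=1$, and $h=1$ implies $g=1$.

Baaz and Veith [3] obtained Craig interpolation by adding divisions to Łukasiewicz logic. Deductive interpolation for Łukasiewicz logic can be proved by projecting polyhedra [15]. The positive halves of the next theorem adapt these arguments.

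*Theorem V.1:* Let $C$ be an expansion.

- (i) $C$ has Craig interpolation if and only if $D=\{\infty\}$ and $R_\infty$ is a field.
- (ii) $C$ has deductive interpolation if and only if $k_d=k_\infty$ for all $d\in D$.

In particular, all rational expansions have deductive interpolation, and $\mathrm{PL}_{\mathbb Q}$ is the only one with Craig interpolation.

*Proof:* (i) Suppose that the condition holds. By Fourier–Motzkin elimination, $h(y)=\max_xf(x,y)$ is piecewise linear, with slopes in $R_\infty$ and biases in $A_\infty$. By (2) it belongs to $C$, and it is an interpolant.

Conversely, for $r\ge1$ and single variables $x,y,z$ we have
$$\psi(x-|rx-y|)\le y/r\le\psi(z+|rz-y|),$$
with equality at $x=z=y/r$. So $y/r$ is the only possible interpolant of the outer functions. Taking $r=2$ gives $y/2\in C$, whence $D=\{\infty\}$. By (2), the outer functions then belong to $C$ for all $r\in R_\infty$ with $r\ge1$. Every such $r$ is therefore invertible in $R_\infty$. Each nonzero element has an integer multiple that is at least $1$, so $R_\infty$ is a field.

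(ii) Suppose that all the fields coincide. Let $P$ be the projection of $\{f=1\}$ on the variables $y$. By Fourier–Motzkin elimination, $P$ is a finite union of polytopes defined by inequalities with slopes in $k_\infty$ and biases in $k_\infty A_\infty$. Near a point $p$, it has the form $\bigcup_i\bigcap_j\{\ell_{ij}\le0\}$, with all $\ell_{ij}(p)=0$.

Each $\ell_{ij}$ has a positive multiple that is admissible at $p$. If $d(p)=\infty$, it suffices to clear denominators. If $d=d(p)$ is finite, scale the slopes into $dR_d$; the bias is then in $R_d$, because $\ell_{ij}(p)=0$.

By Lemmas III.2 and III.3, some $\zeta_p\in G_n$ agrees near $p$ with $\bigwedge_i\bigvee_j(\ell_{ij}\vee0)$, formed from these multiples. Here an empty meet is $1$ and an empty join is $0$. With bumps as in Lemma II.4, the function $\bigvee_p(\psi(\zeta_p)\wedge\beta_p)\in C$ vanishes exactly on $P$. Its negation is an interpolant.

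Conversely, suppose that $0<r\in R_\infty\setminus k_d$ for some $d\in D$. Let $\xi\in(0,1)$ be irrational. By Lemma III.2, some $\zeta\in G_3$ equals $|y_2-ry_1|$ on a neighbourhood $U$ of $(\xi,0,0)$. Let $\beta$ be a bump for this point and $U$, and put
$$f(x,y)=\beta(x,y)\wedge\neg\psi(\zeta(x,y)),\qquad g(y,z)=\neg\big(\beta(z,y)\wedge\psi(\zeta(z,y))\big).$$
Then $f=1$ implies $y_2=ry_1$, and this implies $g=1$.

Let $h\in C$ be an interpolant. Setting $x=z=\xi$ shows that, near the origin, $h=1$ exactly on the ray $y_2=ry_1$. Some cell of $h$ contains an initial segment of this ray. Its piece $1+m_1y_1+m_2y_2$ is not constant, and $m_1+rm_2=0$. Since $m_1,m_2\in R_d$, we get $r\in k_d$, a contradiction. ■

### B. Finite bases

We shall use three standard facts.

- For a subfield $k\subseteq\mathbb R$, the theory of ordered $k$-vector spaces with a constant $1>0$ is complete and eliminates quantifiers [9, Ch. 1]. In particular every ordered $k$-vector space embeds in an ultrapower of $\mathbb R$.
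- Subdirectly irreducible MV-algebras are totally ordered. Every nontrivial MV-chain is the unit interval of a unique totally ordered abelian group that it generates [7].
- If an algebra $\mathbf A$ generates a congruence-distributive variety, every finitely subdirectly irreducible member of that variety is a quotient of a subalgebra of an ultrapower of $\mathbf A$ (Jónsson's lemma [11]).

*Theorem V.2:* Let $F\subseteq\mathrm{PL}$ be finite. The identities of $\mathbf A=([0,1],\oplus,\neg,0,(f)_{f\in F})$ have a finite basis if and only if $k_\infty$ is algebraic over $\mathbb Q$ and $A_\infty\subseteq k_\infty$.

*Proof:* Put $k=k_\infty$, and fix a max–min representation of each $f\in F$.

*Necessity.* Let $w$ list the coefficients of the distinct pieces of each $f$, other than the constant pieces $0$ and $1$. For another vector $w'$, form an algebra $\mathbf A'$ by using $w'$ in the same representations and applying $\psi$ to the result. Let $\Sigma$ be a finite set of identities of $\mathbf A$. The set of $w'$ for which $\mathbf A'$ satisfies $\Sigma$ contains $w$, and it is semialgebraic over $\mathbb Q$ by Tarski's theorem.

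Isolated points of such a set are algebraic. So $w$ is not isolated if some slope is transcendental. If instead some bias is outside $k$, keep the slopes fixed. The resulting set of bias vectors is definable in the ordered $k$-vector space $\mathbb R$ with constant $1$. Its isolated points have coordinates in $k$, so again $w$ is not isolated.

In either case take $w'\ne w$ in the set and close to $w$. Each listed piece is used at some point where its value is in $(0,1)$ and differs from the values of the other pieces. Near that point, the perturbed operation equals the perturbed piece. Hence $f'(p)\ne f(p)$ for some $f$ and $p$. Take a bump $\beta$ at $(p,f'(p))$ that vanishes on the graph of $f$. The identity $\beta(x,f(x))=0$ holds in $\mathbf A$ and fails in $\mathbf A'$. So $\Sigma$ is not a basis.

*Sufficiency.* The max–min representations interpret $F$ in the unit interval of any ordered $k$-vector space with a constant $1>0$. Let $\mathcal W$ be the class of algebras embeddable in such intervals. By the first fact, its members satisfy the identities of $\mathbf A$.

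The class $\mathcal W$ contains the ultrapowers of $\mathbf A$ and is closed under subalgebras. It is closed under nontrivial quotients, since one can divide the vector space by the convex subspace that an ideal generates. The congruences of a chain are totally ordered, and $\mathbf A$ has lattice operations. By Jónsson's lemma, $\mathcal W$ therefore consists exactly of the nontrivial chains satisfying the identities of $\mathbf A$.

It is enough to find one first-order sentence $\theta$ that defines $\mathcal W$ among the nontrivial MV-chains with operations indexed by $F$. Indeed, by compactness, finitely many identities of $\mathbf A$ then imply $\theta$ in such chains. Add to them the MV axioms and, for each $f\in F$, a valid Lipschitz inequality
$$|f(x)-f(y)|\le\psi\Big(N\sum_i|x_i-y_i|\Big),$$
written as an identity. These make all MV-congruences compatible with $F$. Every subdirectly irreducible model is thus a chain, and so lies in $\mathcal W$. The identities consequently form a basis.

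It remains to construct $\theta$. For a chain $B$, let $\Gamma$ be its ordered group. Each interval $[-N,N]$ of $\Gamma$, with its order and partial addition, is interpretable in $B$ through integer and fractional parts. If $k=\mathbb Q$, let $\theta$ say that each $f$ is given by its representation, with denominators cleared. A model then embeds in $\Gamma\otimes\mathbb Q$.

Suppose that $k\ne\mathbb Q$, so that $D$ is finite by (P4). Fix $d\in D$. Choose $0<\alpha\in R_d$ with $k_d=\mathbb Q[\alpha]$; an integer multiple of a primitive element will do. Let $\chi$ be its minimal polynomial. Choose rationals $0<\alpha^-<\alpha<\alpha^+$ such that $\alpha$ is the only root of $\chi$ in $[\alpha^-,\alpha^+]$.

By step (b) of Theorem III.5, there is a term $\tau(t,y)$ equal to $\alpha y$ on a rational box $J\times[0,\eta]$. If $d$ is finite, $J$ is a neighbourhood of $1/d$, and we take $\eta<1/d$. Let $\theta_d$ say that for some $t\in B$ the following hold.

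1. If $d$ is finite, every element is within $1/(4d)$ of $L_d$. If $d=\infty$, some element lies in $[\eta/2,\eta]$.
2. On $[0,\eta]$, the map $\mu=\tau(t,\cdot)$ preserves the sums that stay in this interval, and $\alpha^-y\le\mu y\le\alpha^+y$.
3. $\chi(\mu)y=0$ for $y\in[0,\eta]$.
4. Each $f\in F$ is given by a max–min representation, with $\alpha$ acting as $\mu$. For $d=\infty$ use the global one. For finite $d$, and $x$ within $1/(4d)$ of $q\in L_d^n$ in each coordinate, use the representation near $q$ of $f(x)-f(q)$ by the forms $m\cdot(x-q)$.

We explain conditions 3 and 4. Let $\Gamma_0$ be the convex subgroup generated by the elements of $[0,\eta]$. If $d=\infty$, condition 1 gives $\Gamma_0=\Gamma$. If $d$ is finite, it forces all standard parts into $T_d$, because $\mathbb R/\mathbb Z$ has no nonzero subgroup inside $[-\frac14,\frac14]$. Then $\Gamma_0$ is the group of infinitesimals. By condition 2 and Riesz refinement, $\mu$ extends to an endomorphism of $\Gamma_0$, and then of $W_0=\Gamma_0\otimes\mathbb Q$, with the same inequalities on positive elements.

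Conditions 3 and 4 refer to this extension. After clearing denominators they are first order. Indeed, each element of $\Gamma_0\cap[-N,N]$ is a sum of boundedly many elements of absolute value at most $\eta$.

Put $\theta=\bigvee_{d\in D}\theta_d$. If $B\in\mathcal W$, its standard parts form a subalgebra of $\mathbf A$, whose closure is $L_d$ for some $d\in D$. So $B$ has an element $t$ in $J$. For this $t$, the map $\mu$ is multiplication by $\alpha$, and $\theta_d$ holds.

Conversely, let $B$ satisfy $\theta_d$. By condition 3, $W_0$ is a $k_d$-vector space. To see that it is an ordered one, let $0<y\in W_0$. Let $\sigma$ be the unique order-preserving homomorphism to $\mathbb R$, defined on the convex subgroup generated by $y$, with $\sigma(y)=1$. The map $\sigma\mu$ also preserves order, so $\sigma\mu=\alpha'\sigma$ for some $\alpha'\in[\alpha^-,\alpha^+]$. Since $\chi(\alpha')=0$, we have $\alpha'=\alpha$. Hence $\sigma(ry)=r$ for all $r\in k_d$, and $ry>0$ whenever $r>0$.

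If $d=\infty$, condition 4 embeds $B$ in the unit interval of $W_0$. If $d$ is finite, embed $W_0$ in an ultrapower $\mathbb R^*$. Then $\Gamma\otimes\mathbb Q$, which is the lexicographic product of $\mathbb Q$ and $W_0$, embeds in the lexicographic product $\mathbb R\times\mathbb R^*$. This is an ordered $k$-vector space, and condition 4 says that the embedding respects $F$. In both cases $B\in\mathcal W$. ■

For instance, adding the scalar $x\mapsto x/\sqrt2$ gives a finite basis. Adding only the constant $1/\sqrt2$ does not, and neither does adding a transcendental scalar.

## VI. CONCLUSIONS

The correspondence in [2] identifies the logic of one class of networks. We have identified the logic of every class obtained by adding continuous piecewise linear units to the Łukasiewicz connectives. Which functions such a class computes, whether one class can reproduce another, and whether interpolants exist can all be read from the profile of its units.

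Rational coefficients have a special place in this classification. With them, every connective can be traded for activation functions, while this already fails over $\mathbb Z[\sqrt2]$.

The classification assumes continuity and the presence of $\oplus$ and $\neg$, so it does not cover threshold units or monotone fragments. It also gives no bounds on the size of the defining formulas. These questions are left open.

## REFERENCES

[1] S. Aguzzoli. *Geometrical and Proof Theoretical Issues in Łukasiewicz Propositional Logics*. PhD thesis, University of Siena, 1998.

[2] P. Amato, A. Di Nola and B. Gerla. Neural networks and rational Łukasiewicz logic. In *Proceedings of NAFIPS*, 2002.

[3] M. Baaz and H. Veith. Interpolation in fuzzy logic. *Archive for Mathematical Logic*, 38:461–489, 1999.

[4] X. Caicedo. Implicit operations in MV-algebras and the connectives of Łukasiewicz logic. In *Algebraic and Proof-theoretic Aspects of Non-classical Logics*, LNCS 4460. Springer, 2007.

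[5] M. Campercholi, D. Castaño, J. P. Díaz Varela and J. Gispert. Algebraic expansions of logics. *The Journal of Symbolic Logic*, 88, 2023.

[6] J. L. Castro and E. Trillas. The logic of neural networks. *Mathware and Soft Computing*, 5, 1998.

[7] R. Cignoli, I. M. L. D'Ottaviano and D. Mundici. *Algebraic Foundations of Many-Valued Reasoning*. Kluwer, 2000.

[8] A. Di Nola and I. Leuştean. Łukasiewicz logic and Riesz spaces. *Soft Computing*, 18, 2014. arXiv:1309.1575.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] B. Gerla. Rational Łukasiewicz logic and DMV-algebras. *Neural Network World*, 11, 2001. arXiv:1211.5485.

[11] B. Jónsson. Algebras whose congruence lattices are distributive. *Mathematica Scandinavica*, 21:110–121, 1967.

[12] Y. Komori. Super-Łukasiewicz propositional logics. *Nagoya Mathematical Journal*, 84:119–133, 1981.

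[13] R. McNaughton. A theorem about infinite-valued sentential logic. *The Journal of Symbolic Logic*, 16(1):1–13, 1951.

[14] D. Mundici. A constructive proof of McNaughton's theorem in infinite-valued logic. *The Journal of Symbolic Logic*, 59:596–602, 1994.

[15] D. Mundici. *Advanced Łukasiewicz Calculus and MV-algebras*. Springer, 2011.

[16] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 43:297–302, 2002.

[17] E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[18] Y. Zhang and H. Bölcskei. Complete identification of deep ReLU networks through Łukasiewicz logic. arXiv:2602.00266, 2026.
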